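# The minimal number of nodes in approximating Riemann sums of Lévy-driven CARMA processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrazzano and Fuchs determined, for autoregressive order at most three, which Riemann sums reproduce the high-frequency autocovariance structure of a CARMA process. We show how far this can be extended. Consider a causal finite-variance CARMA$(p,q)$ process with $d=p-q\ge2$, and sums in which each Lévy increment is multiplied by the value of the kernel at one node, not necessarily in the cell of that increment. Then $\lfloor d/4\rfloor+1$ nodes per sampling interval are necessary and sufficient. The lower bound covers non-periodic schemes that depend on the sampling step, provided their weights obey a uniform local bound. In particular, one node suffices if and only if $d\le3$. For periodic rules with a fixed number $m\le d/4$ of nodes, the smallest limiting relative spectral error has exact order $(4m-1)^{-d}$, and a composite quarter-point rule attains this order. For gamma kernels with non-integer exponent, no finite periodic rule has the correct limiting spectrum.

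*Keywords:* CARMA process, high-frequency data, Lévy process, Riemann sum, B-spline, Chebyshev system.

## 1 Introduction

Continuous-time moving averages
$$Y_t=\int_{-\infty}^t g(t-s)\,dL_s,\qquad t\in\mathbb R,$$
driven by a Lévy process $L$, are common models for finely sampled data in finance and turbulence. The best known are the continuous-time autoregressive moving average (CARMA) processes. A simple way to simulate them on a grid of width $\Delta$ is the Riemann sum $\sum_{j\ge0}g(\Delta(j+h))\Delta L_{n-j}$, where $\Delta L_n=L_{n\Delta}-L_{(n-1)\Delta}$ and $h\in[0,1]$.

This sum converges to the CARMA process at each fixed time, whatever the choice of $h$. Ferrazzano and Fuchs (2013) observed that its small-scale covariances may nevertheless be wrong. They compared the two sequences after applying the autoregressive filter, for $p\le3$ and distinct autoregressive roots. By their Corollary 4.6, the leading terms agree for all $h\in(0,1)$ if $p-q=1$, for two values of $h$ if $p-q=2$, and for two other values if $p-q=3$. Higher orders were left aside because their method needs the roots of the moving average polynomial. Rules with several nodes are mentioned in their Remark 4.1(i), but not analysed.

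In this paper we settle the question for all orders with $d=p-q\ge2$. We allow several Lévy increments in each sampling interval, each with its own evaluation node. The least number of nodes per interval that gives the right asymptotic covariances is
$$m_d:=\lfloor d/4\rfloor+1 .$$
Thus the result of Ferrazzano and Fuchs holds for every $p$ when $d=2,3$, and has no one-node analogue for any $d\ge4$. Irregular partitions do not lower the count, even if they depend on $\Delta$ and on the model, as long as their weights stay uniformly locally bounded. We also find the order of the unavoidable error of periodic rules with fewer nodes.

We know of no work that takes this comparison beyond $p=3$. The hybrid scheme of Bennedsen et al. (2017) optimises the evaluation points for rough kernels, but with respect to the mean square error at a fixed time. The closest results come from numerical analysis, because our problem reduces to the exact integration of products of cardinal B-splines of degree $d-1$. The optimal rules of Hughes et al. (2010) and Bartoň and Calo (2017) integrate a whole spline space containing these products, which takes at least $d/2$ nodes per interval. The products alone turn out to need only about half as many. The weighted rules of Calabrò et al. (2017) need two nodes per interval, but their weights change with one of the two factors, so they do not define a process.

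Some of our tools are classical. Quadrature rules that annihilate the series $\sum n^{-\alpha}\cos(2\pi nh)$ are familiar from qualocation (Chandler and Sloan, 1990; Sloan and Wendland, 1998). Our construction rests on the Markov–Krein theory of Chebyshev systems. Bounding the number of nodes by counting zeros of a primitive of the quadrature error is also a standard device (cf. Micchelli and Pinkus, 1977).

Section 2 defines the schemes and reduces the problem to one about B-splines. Section 3 contains the main theorem and an example. In Section 4 we treat rules with fewer nodes, rules that average the kernel, and gamma kernels. The main theorem is proved in the appendix.

## 2 Preliminaries

### 2.1 Finite-variance CARMA processes

Let $L$ be a two-sided Lévy process with $\mathbb EL_1=0$ and $\mathbb EL_1^2=1$. Let $a$ and $b$ be real monic polynomials of degrees $p$ and $q$ without common zeroes, and let $\sigma>0$. Except in Proposition 4.4, the following is in force.

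**Assumption 1.** The zeroes $\lambda_1,\dots,\lambda_p$ of $a$ have negative real parts, and $d=p-q\ge2$.

Multiple zeroes are allowed, and invertibility is not needed. The CARMA$(p,q)$ process is the moving average whose kernel has Laplace transform $\sigma b/a$. Equivalently,
$$g(t)=\sigma\,\mathbf b^\top e^{At}\mathbf e_p\,\mathbf 1_{(0,\infty)}(t),$$
where $A$ is the companion matrix of $a$ and $\mathbf b$ is the coefficient vector of $b$ (Brockwell and Lindner, 2009). The kernel is continuous, decays exponentially, and satisfies $g(t)=\sigma t^{d-1}/(d-1)!+O(t^d)$ as $t\downarrow0$.

Write $Y_n^\Delta=Y_{n\Delta}$, let $B$ be the backshift operator, and put
$$\Phi_\Delta(z)=\prod_{j=1}^p(1-e^{\lambda_j\Delta}z)=\sum_{k=0}^p\phi^\Delta_kz^k,\qquad G_\Delta(x)=\frac{1}{\sigma\Delta^{d-1}}\sum_{k=0}^p\phi_k^\Delta\, g(\Delta(x-k)).$$
The Cayley–Hamilton theorem for $e^{A\Delta}$ shows that $G_\Delta$ vanishes outside $[0,p]$.

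With $\nabla f(x)=f(x)-f(x-1)$, let $N(x)=\nabla^dx_+^{d-1}/(d-1)!$ be the cardinal B-spline. It has support $[0,d]$ and satisfies $N(x)=N(d-x)$. Its integer translates are linearly independent, and on bounded sets they reproduce all polynomials of degree less than $d$ (Schoenberg, 1973). Since $\phi_k^\Delta\to(-1)^k\binom pk$,
$$G_\Delta\to G:=\nabla^qN\quad\text{uniformly as }\Delta\downarrow0. \tag{2.1}$$
This is the time-domain form of the limit studied by Brockwell et al. (2012, 2013).

### 2.2 Schemes and rules

A *scheme* is a countable family of disjoint intervals $I_r$ (the *cells*) of lengths $w_r\in(0,\infty)$, together with real numbers $x_r$ (the *nodes*), such that
$$\nu=\sum_rw_r\delta_{x_r}\quad\text{satisfies}\quad\|\nu\|:=\sup_{j\in\mathbb Z}\nu([j,j+1])<\infty .$$
If $L(I)$ denotes the increment of $L$ over $I$, the approximating sum is
$$\tilde Y^\Delta_n=\sum_rg(\Delta(n-x_r))\,L(\Delta I_r),\qquad n\in\mathbb Z. \tag{2.2}$$
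Every tagged partition of the line with cells of bounded length is a scheme. We do not require $x_r\in I_r$. The law of $\tilde Y^\Delta$ depends only on $\nu$, so we identify the scheme with $\nu$.

A *rule with $m$ nodes* is a probability measure $\mu=\sum_{r=1}^mw_r\delta_{h_r}$ on $[0,1]$ with $m$ atoms. It defines a periodic scheme: cut each interval $(j-1,j]$ into cells of lengths $w_1,\dots,w_m$ and use the nodes $j-h_r$. If $\Delta L_{j,r}$ are the corresponding increments, then
$$\tilde Y_n^\Delta=\sum_{j\ge0}\sum_{r=1}^mg(\Delta(j+h_r))\,\Delta L_{n-j,r}. \tag{2.3}$$
The case $m=1$ is the sum studied by Ferrazzano and Fuchs.

The variance of $\Phi_\Delta(B)Y_n^\Delta$ has order $\Delta^{2d-1}$, so their comparison takes the following form.

**Definition 2.1.** A family of schemes $(\nu_\Delta)_{\Delta>0}$ with $\sup_\Delta\|\nu_\Delta\|<\infty$ is *matching* if, as $\Delta\downarrow0$,
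$$\sup_{j,k\in\mathbb Z}\left|\operatorname{Cov}\big(\Phi_\Delta(B)\tilde Y_j^\Delta,\Phi_\Delta(B)\tilde Y^\Delta_k\big)-\operatorname{Cov}\big(\Phi_\Delta(B)Y_j^\Delta,\Phi_\Delta(B)Y^\Delta_k\big)\right|=o(\Delta^{2d-1}). \tag{2.4}$$
A single scheme or rule is matching if the corresponding constant family is.

Let $\Lambda$ denote Lebesgue measure. We call a positive measure $\nu$ with $\|\nu\|<\infty$ *exact* if $\nu$ and $\Lambda$ give the same integral to every product of two integer translates of $N$.

**Lemma 2.2.** *If $(\nu_\Delta)$ is matching, $\Delta_n\downarrow0$ and $j_n\in\mathbb Z$, then every vague limit of $\nu_{\Delta_n}(\cdot+j_n)$ is exact. A single scheme is matching if and only if it is exact.*

*Proof.* The difference of the covariances in (2.4) equals
$$\sigma^2\Delta^{2d-1}\int G_\Delta(j-x)G_\Delta(k-x)\,(\nu_\Delta-\Lambda)(dx).$$
By (2.1), the common compact support and the bound on $\|\nu_\Delta\|$, we may replace $G_\Delta$ by $G$ at a cost of $o(\Delta^{2d-1})$, uniformly in $j$ and $k$. Hence an exact scheme is matching.

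Conversely, let $\nu$ be a vague limit as in the statement, and put $\gamma(j,k)=\int N(j-x)N(k-x)\,(\nu-\Lambda)(dx)$. Then $\nabla_j^q\nabla_k^q\gamma=0$, and $\gamma(j,k)=0$ for $|j-k|\ge d$. The operator $\nabla^q$ is injective on finitely supported sequences. Using this first in $k$ and then in $j$ gives $\gamma=0$. ∎

### 2.3 The limiting spectrum of a rule

For a finite positive measure $\mu$ on $[0,1]$ and $0<\omega\le\pi$, define
$$\Psi(\omega,h)=\sum_{j\in\mathbb Z}N(j+h)e^{-\mathrm i\omega j},\qquad R_\mu(\omega)=\frac{\int|\Psi(\omega,h)|^2\,\mu(dh)}{\int_0^1|\Psi(\omega,h)|^2\,dh}.$$
Let $\nu_\mu=\sum_j\int\delta_{j-h}\,\mu(dh)$ be the associated periodic measure. The numerator and denominator of $R_\mu$ are the Fourier series of the Gram sequences of $N$ under $\nu_\mu$ and $\Lambda$. Hence $\nu_\mu$ is exact if and only if $R_\mu\equiv1$.

For a rule, $R_\mu(\omega)$ is the limit as $\Delta\downarrow0$ of the ratio of the spectral densities of $\tilde Y^\Delta$ and $Y^\Delta$. Indeed, the filter $\Phi_\Delta(B)$ does not change this ratio, and the factor $|1-e^{-\mathrm i\omega}|^{2q}$ arising from (2.1) cancels.

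Write $\omega=2\pi y$ with $0<y\le1/2$. Poisson summation gives
$$\Psi(\omega,h)=e^{\mathrm i\omega h}\Big(\frac{1-e^{-\mathrm i\omega}}{2\pi\mathrm i}\Big)^d\sum_{k\in\mathbb Z}\frac{e^{2\pi\mathrm ikh}}{(y+k)^d}. \tag{2.5}$$
Put $E_j(y)=\sum_{k\in\mathbb Z}(y+k)^{-j}$ for $j\ge2$, and $\hat\mu_n=\int\cos(2\pi nh)\,\mu(dh)$.

**Lemma 2.3.** *We have*
$$R_\mu(2\pi y)=\hat\mu_0+2\sum_{n\ge1}\hat\mu_n\,\rho_n(y), \tag{2.6}$$
*where*
$$E_{2d}(y)\,\rho_n(y)=\sum_{z\in y+\mathbb Z}\frac1{z^d(z+n)^d}=2(-1)^d\sum_{l=1}^{\lfloor d/2\rfloor}\binom{2d-2l-1}{d-1}\frac{E_{2l}(y)}{n^{2d-2l}}. \tag{2.7}$$

*Proof.* Expanding the squared modulus of the absolutely convergent series (2.5) gives (2.6) with the first expression in (2.7). For the second, use the partial fraction decomposition
$$\frac1{z^d(z+n)^d}=\sum_{j=1}^d\binom{2d-j-1}{d-1}\frac{(-1)^{d-j}}{n^{2d-j}}\Big[\frac1{z^j}+\frac{(-1)^j}{(z+n)^j}\Big].$$
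On summing over $z\in y+\mathbb Z$, the terms with odd $j$ cancel; for $j=1$ the series telescopes. ∎

## 3 The minimal number of nodes

A rule must reproduce $d$ Gram coefficients and has two parameters per node, so one might expect about $d/2$ nodes to be needed. However, only even indices survive in (2.7), and this roughly halves the number of conditions. The cancellation relies on periodicity. The main work in the lower bound is to show that giving up periodicity brings no further saving.

We denote the Bernoulli polynomials by $\beta_k$.

**Theorem 3.1.** *Let Assumption 1 hold, and let $m_d=\lfloor d/4\rfloor+1$.*

*(i) A rule $\mu$ is matching if and only if*
$$\int\beta_{2k}(h)\,\mu(dh)=0,\qquad k=\lceil d/2\rceil,\dots,d-1. \tag{3.1}$$

*(ii) There is a matching rule with $m_d$ nodes, all in $(0,1/2)$, that depends only on $d$. No rule with fewer nodes is matching. If $d\equiv2,3\pmod4$, there are exactly $2^{m_d}$ matching rules with $m_d$ nodes, related by reflections $h_r\mapsto1-h_r$.*

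*(iii) Let $(\nu_\Delta)$ be any matching family of schemes, and let $T\in\mathbb N$. For all sufficiently small $\Delta$, every interval $(j,j+T)$ with $j\in\mathbb Z$ contains at least $m_dT-d$ distinct nodes of $\nu_\Delta$.*

The proof is given in the appendix.

**Remark 3.2.**

(i) Part (iii) applies with $T$ arbitrarily large. Hence no matching family uses on average at most $m_d-\epsilon$ increments per sampling interval, for any fixed $\epsilon>0$.

(ii) The lower bounds hold in particular when every node is required to lie in its own cell. The rules in part (ii) place each node in the same sampling interval as its cell. Example 3.3 shows that for $d\le4$ the nodes can be put in their own cells. We do not prove this for larger $d$; it has no effect on the law of the process.

**Example 3.3.** Put $u=h(1-h)$. Then
$$\beta_2=\tfrac16-u,\qquad\beta_4=u^2-\tfrac1{30},\qquad\beta_6=\tfrac1{42}-\tfrac12u^2-u^3 .$$
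For $d=2$ and $d=3$, condition (3.1) is a single equation. Its one-node solutions are, respectively,
$$h=\frac{3\pm\sqrt3}6\qquad\text{and}\qquad h=\frac{15\pm\sqrt{225-30\sqrt{30}}}{30}.$$
These are the values found by Ferrazzano and Fuchs, now valid for every $p$.

For $d=4$ we need $\int u^2\,d\mu=1/30$ and $\int u^3\,d\mu=1/140$. One node cannot satisfy both equations. A two-node solution is
$$h_1=\frac12-\frac{\sqrt7}{14},\quad w_1=\frac{98}{135},\qquad h_2=1,\quad w_2=\frac{37}{135}.$$
Here $h_1\in[0,w_1]$ and $h_2\in[w_1,1]$, so each node lies in its own cell.

By Lemma 2.2, Theorem 3.1 also has a purely numerical reading.

**Corollary 3.4.** *Let $d\ge2$. The Gram matrix of the cardinal B-splines of degree $d-1$ on $\mathbb R$ is integrated exactly by a positive quadrature formula with $\lfloor d/4\rfloor+1$ nodes per knot interval. No positive formula that integrates it exactly has a smaller lower density of nodes.*

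*Proof.* Existence follows from Theorem 3.1(ii). A positive formula that integrates the squares of the translates of $N$ exactly has $\|\nu\|<\infty$, so Proposition A.3 below gives the lower bound. ∎

## 4 High-frequency behaviour of other rules

We first ask how much is lost with fewer than $m_d$ nodes. We measure the loss by the limiting relative spectral error
$$\varepsilon_d(\mu)=\sup_{0<\omega\le\pi}|R_\mu(\omega)-1| .$$
The *composite quarter-point rule* is $\mu_m^*=\frac1m\sum_{r=1}^m\delta_{(r-3/4)/m}$. It uses $m$ equal cells, each containing its node.

**Theorem 4.1.** *For all $m\ge1$ and $d\ge2$,*
$$\varepsilon_d(\mu^*_m)\le\pi^2(4m-1)^{-d}.$$
*For each $m$ there is $c_m>0$ such that, for all $d\ge4m$, every rule $\mu$ with at most $m$ nodes satisfies*
$$\varepsilon_d(\mu)\ge c_m(4m-1)^{-d}.$$

*Proof.* Let $0<y\le1/2$ and $z\in y+\mathbb Z$. Both $|z|$ and $|z+n|$ are at least $y$, and their sum is at least $n$. Hence $|z(z+n)|\ge y(n-y)$. By (2.7) with $d=2$,
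$$\sum_z\frac1{z^2(z+n)^2}=\frac{2\pi^2}{n^2\sin^2(\pi y)}\le\frac{\pi^2}{2n^2y^2}.$$
Since $E_{2d}(y)\ge y^{-2d}$, it follows that
$$|\rho_n(y)|\le\frac{\pi^2}2\Big(\frac y{n-y}\Big)^d\le\frac{\pi^2}{2}(2n-1)^{-d}. \tag{4.1}$$

For $\mu_m^*$, the coefficient $\hat\mu_n$ equals $(-1)^l$ if $n=2ml$ and vanishes otherwise. By (2.7), $(-1)^d\rho_n(y)$ is positive and decreasing in $n$. So (2.6) is an alternating series and $|R_{\mu_m^*}-1|\le2|\rho_{2m}|$. This gives the upper bound.

For the lower bound, fix $m$. The rules with at most $m$ nodes form a weakly compact set, on which $\varepsilon_d$ is lower semicontinuous. For each $d\ge4m$, its minimum there is positive by Theorem 3.1(ii). It therefore suffices to exclude a sequence of such rules $\mu=\mu^{(d)}$ with $\varepsilon_d(\mu)=o((4m-1)^{-d})$ as $d\to\infty$ along a subsequence.

The cosine polynomial
$$\prod_r\big(\cos2\pi h-\cos2\pi h_r\big)^2=\sum_{n=0}^{2m}t_n\cos2\pi nh$$
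is non-negative, so $t_0>0$ and $|t_n|\le2t_0$. Its $\mu$-integral vanishes, which forces $\max_{1\le n\le2m}|\hat\mu_n|\ge1/(4m)$. Thus
$$M_d:=\max_{1\le n\le2m}|\hat\mu_n|(2n-1)^{-d}\ge\frac{(4m-1)^{-d}}{4m}.$$
Along a further subsequence, $\hat\mu_n(2n-1)^{-d}/M_d\to\gamma_n$ for $1\le n\le2m$, and the $\gamma_n$ are not all zero.

Fix $t\ge0$ and take $y_d=(1-t/d)/2$. As $d\to\infty$, the series for $E_{2d}(y_d)$ is dominated by its terms $k=0,-1$. The first series in (2.7) is dominated by its terms $z=y_d-1$ and $z=y_d-n$, which coincide if $n=1$. Evaluating these terms gives
$$(-1)^d(2n-1)^d\rho_n(y_d)\to\alpha_n\frac{\cosh(\theta_nt)}{\cosh(2t)},\qquad\theta_n=\frac{2n-2}{2n-1},$$
where $\alpha_1=1/2$ and $\alpha_n=1$ for $n\ge2$.

By (4.1), the terms of (2.6) with $n>2m$ add up to $o(M_d)$. Dividing $R_\mu(2\pi y_d)-1$ by $(-1)^dM_d$ and passing to the limit, we obtain
$$\sum_{n=1}^{2m}\gamma_n\alpha_n\cosh(\theta_nt)=0\quad\text{for all }t\ge0 .$$
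This is impossible, because the $\theta_n$ are distinct and non-negative. ∎

For example, the choice $h=1/4$ has error at most $\pi^23^{-d}$ for every $d\ge2$. For even $d$, the mid-point rule has $R_{\delta_{1/2}}(\pi)=0$ by the symmetry of $N$, so its error is at least one.

Another reading of Remark 4.1(i) of Ferrazzano and Fuchs is that each increment should be multiplied by a weighted average of kernel values. This includes the trapezoidal rule, Simpson's rule and the mean of the kernel over the cell. Such averaging cannot help when $d\ge3$.

**Proposition 4.2.** *Let $d\ge3$, and let $\kappa_1,\dots,\kappa_m$ be fixed probability measures on $[0,1]$. In (2.3), replace $g(\Delta(j+h_r))$ by $\int g(\Delta(j+h))\,\kappa_r(dh)$. If the resulting process satisfies (2.4), then every $\kappa_r$ is a point mass, and consequently $m\ge m_d$.*

*Proof.* As in Section 2.3, condition (2.4) implies
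$$\sum_rw_r\Big|\int\Psi(\omega,h)\,\kappa_r(dh)\Big|^2=\int_0^1|\Psi(\omega,h)|^2\,dh .$$
As $\omega\downarrow0$, the series in (2.5) equals $y^{-d}(1+O(\omega^d))$, uniformly in $h$. Therefore
$$1=\sum_rw_r\Big|\int e^{\mathrm i\omega h}\,\kappa_r(dh)\Big|^2+O(\omega^d)=1-\omega^2\sum_rw_r\operatorname{Var}(\kappa_r)+O(\omega^3),$$
and all the variances vanish. ∎

**Remark 4.3.** Positivity of the $\kappa_r$ cannot be dropped. The functions $N(j+h)$, $0\le j<d$, form a basis of the polynomials of degree less than $d$ on $[0,1]$. With signed weights on $d$ distinct points, $\int\Psi(\omega,h)\,\kappa(dh)$ can thus be any real polynomial of degree less than $d$ in $e^{-\mathrm i\omega}$. Choosing a Fejér–Riesz factor of $\int_0^1|\Psi|^2dh$ gives (2.4) with one increment per interval.

Finally, consider the gamma kernel $g(t)=t^{d-1}e^{-\lambda t}\mathbf 1_{(0,\infty)}(t)$, with $\lambda>0$ and real $d>1/2$. For integer $d\ge2$ this is a CAR$(d)$ kernel, and $m_d$ nodes suffice. For non-integer $d$, no finite rule does.

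**Proposition 4.4.** *Let $g$ be a gamma kernel with non-integer $d>1/2$. There is no rule with nodes in $(0,1]$ for which the ratio of the spectral densities of $\tilde Y^\Delta$ and $Y^\Delta$ tends to one at every $\omega\in(0,\pi]$.*

*Proof.* Put $\psi(s,h)=\sum_{j\ge0}(j+h)^{d-1}e^{-s(j+h)}$. The two spectral densities equal $\Delta^{2d-1}/(2\pi)$ times the integrals of $|\psi(\lambda\Delta+\mathrm i\omega,h)|^2$ with respect to $\mu$ and to Lebesgue measure on $(0,1]$.

We use two identities for the Hurwitz zeta function (Erdélyi et al., 1953, Sections 1.10 and 1.11). For $0<h\le1$,
$$\psi(s,h)=\Gamma(d)s^{-d}+Z(s,h),\qquad Z(s,h)=\sum_{l\ge0}\zeta(1-d-l,h)\frac{(-s)^l}{l!}\qquad(\Re s>0,\ |s|<2\pi),$$
and
$$\zeta(1-\tau,h)=\frac{2\Gamma(\tau)}{(2\pi)^\tau}\sum_{n\ge1}\frac{\cos(\pi\tau/2-2\pi nh)}{n^\tau}\qquad(\tau>1). \tag{4.2}$$
By (4.2), the terms of $Z$ with $l\ge1$ are summable uniformly in $h$ and locally uniformly in $|s|<2\pi$. The term $l=0$ is $h^{d-1}$ plus a bounded function, so it is square integrable.

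Suppose that the ratio tends to one. The measure $\chi=\mu-\Lambda$ on $(0,1]$ has total mass zero. Put $z_l=\int\zeta(1-d-l,h)\,\chi(dh)$. Letting $\Delta\downarrow0$ gives, for $0<\omega\le\pi$,
$$2\Gamma(d)\,\omega^{-d}\sum_{l\ge0}z_l\cos\Big(\frac{\pi(d-l)}2\Big)\frac{\omega^l}{l!}+\int Z(\mathrm i\omega,h)Z(-\mathrm i\omega,h)\,\chi(dh)=0 .$$
Both the series and the integral are analytic at $\omega=0$. Since $d$ is not an integer, the series must vanish identically, and none of the cosines is zero. Hence $z_l=0$ for all $l$.

Insert (4.2) and let $l\to\infty$ within a residue class modulo 4. By the uniqueness theorem for Dirichlet series,
$$\int\cos\big(\pi(d+l)/2-2\pi nh\big)\,\mu(dh)=0\qquad\text{for all }n\ge1\text{ and all }l .$$
Taking two consecutive values of $l$ shows that $\int e^{2\pi\mathrm inh}\mu(dh)=0$ for all $n\ge1$. So $\mu$ is Lebesgue measure, a contradiction. ∎

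## Appendix A: Proof of Theorem 3.1 and auxiliary results

*Proof of Theorem 3.1.* By Lemma 2.2, a rule $\mu$ is matching if and only if $\nu_\mu$ is exact. Parts (i) and (ii) are therefore contained in Lemma A.1.

Suppose that (iii) fails. Then there are $\Delta_n\downarrow0$ and $j_n\in\mathbb Z$ such that $\nu_{\Delta_n}(\cdot+j_n)$ has fewer than $m_dT-d$ atoms in $(0,T)$. A subsequence converges vaguely to a measure $\nu$, which is exact by Lemma 2.2. The number of support points in an open set cannot increase in a vague limit. This contradicts Proposition A.3. ∎

We need one result from the theory of moment spaces (Karlin and Studden, 1966, Chapter II, Sections 2 and 3). Let $\mathcal U$ be an $(s+1)$-dimensional Chebyshev space on a compact interval, that is, a space of continuous functions whose non-zero elements have at most $s$ zeroes. Then every positive quadrature formula that agrees with Lebesgue measure on $\mathcal U$ has at least $(s+1)/2$ nodes. If $s+1=2m$, there is exactly one such formula with $m$ nodes, and all its nodes are interior.

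**Lemma A.1.** *Let $\mu$ be a finite positive measure on $[0,1]$. Then $\nu_\mu$ is exact if and only if $\mu$ has mass one and satisfies (3.1). The support of any such $\mu$ has at least $m_d$ points, and there is one with exactly $m_d$ support points, all in $(0,1/2)$. If $d\equiv2,3\pmod4$, those with $m_d$ support points are precisely the $2^{m_d}$ measures obtained from it by reflecting nodes.*

*Proof.* On $[0,1]$, the function $C_k(h)=\sum_{n\ge1}n^{-2k}\cos(2\pi nh)$ is a non-zero multiple of $\beta_{2k}$. By Lemma 2.3,
$$\big(R_\mu(2\pi y)-1\big)E_{2d}(y)=(\hat\mu_0-1)E_{2d}(y)+4(-1)^d\sum_{l=1}^{\lfloor d/2\rfloor}\binom{2d-2l-1}{d-1}E_{2l}(y)\int C_{d-l}\,d\mu .$$
The functions $E_j$ appearing here have poles of different orders at zero, so they are linearly independent. This proves the first assertion.

We claim that, for all $k_0,s\ge1$,
$$\mathcal U(k_0,s)=\operatorname{span}\{1,\beta_{2k_0},\beta_{2k_0+2},\dots,\beta_{2(k_0+s-1)}\}$$
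is a Chebyshev space on $[0,1/2]$. For $k_0=1$, its elements are polynomials of degree at most $s$ in $(h-1/2)^2$, and the claim is clear.

Let $k_0\ge2$, and let a non-constant $f\in\mathcal U(k_0,s)$ have $r\ge1$ zeroes in $[0,1/2]$. Then $f'$ has at least $r-1$ zeroes in $(0,1/2)$. It also vanishes at $0$ and $1/2$, as do all odd Bernoulli polynomials of degree at least three. Hence $f''$, a non-zero element of $\mathcal U(k_0-1,s)$, has at least $r$ zeroes. Induction on $k_0$ gives $r\le s$.

Now take $k_0=\lceil d/2\rceil$ and $s=\lfloor d/2\rfloor$. Each $\beta_{2k}$ is symmetric about $1/2$ and has integral zero over $[0,1/2]$. So $\nu_\mu$ is exact if and only if the image of $\mu$ under $h\mapsto\min(h,1-h)$ agrees with $2\Lambda$ on $\mathcal U(k_0,s)$. This image must have at least $\lceil(s+1)/2\rceil=m_d$ support points.

Conversely, $\mathcal U(k_0,2m_d-1)$ contains $\mathcal U(k_0,s)$ and has dimension $2m_d$. It supplies a formula with $m_d$ interior nodes. If $d\equiv2,3\pmod4$, the two spaces coincide, and uniqueness gives the last assertion. ∎

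For non-periodic measures, put $K=2d-2$ and
$$\mathcal S_+=\operatorname{span}\{(x-j)_+^l:\ j\in\mathbb Z,\ d-1\le l\le K\}.$$
Let $\mathcal S$ be the subspace of functions with compact support. An exact measure need not agree with $\Lambda$ on $\mathcal S$, but it is translation invariant there.

**Lemma A.2.** *If $\nu$ is exact and $f\in\mathcal S$, then $\int f(x-j)\,\nu(dx)$ does not depend on $j\in\mathbb Z$.*

*Proof.* Extend $f\mapsto\int f\,d(\nu-\Lambda)$ from $\mathcal S$ to a linear functional $\chi$ on $\mathcal S_+$, in any way. For a polynomial $P$ of degree less than $d$, put
$$s_P(j)=\chi\big((x-j)_+^{d-1}P(x)\big).$$
On bounded sets, $P$ is a combination of translates of $N$. Exactness therefore gives
$$\sum_{k=0}^d(-1)^k\binom dk s_P(j+k)=(d-1)!\int N(x-j)P(x)\,(\nu-\Lambda)(dx)=0 .$$
Thus $s_P$ is a polynomial in $j$. For $0\le k\le d-1$, so is
$$\chi\big((x-j)_+^{d-1+k}\big)=\sum_{i=0}^k\binom ki(-j)^{k-i}s_{x^i}(j).$$
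It follows that $j\mapsto\int f(x-j)\,(\nu-\Lambda)(dx)$ is a polynomial for each $f\in\mathcal S$. It is bounded because $\|\nu\|<\infty$, and hence it is constant. ∎

**Proposition A.3.** *If $\nu$ is exact and $T\in\mathbb N$, then the support of $\nu$ has at least $m_dT-d$ points in $(0,T)$.*

*Proof.* Let first $d\le3$, so that $m_d=1$. We may assume $T\ge d$. There are $T-d+1$ translates of $N$ that vanish outside $(0,T)$. Their Gram matrix under $\nu$ is non-singular, which requires at least $T-d+1$ support points in $(0,T)$. From now on let $d\ge4$.

*Step 1: a periodic comparison measure.* Let $\bar\nu$ be a vague limit point of $J^{-1}\sum_{j=1}^J\nu(\cdot+j)$ as $J\to\infty$. It is positive, $1$-periodic and exact. By Lemma A.1, its support has at least $m_d$ points in every interval $[j,j+1)$. By Lemma A.2, the signed measure $\eta=\nu-\bar\nu$ annihilates $\mathcal S$.

*Step 2: a primitive with multiple zeroes.* For $-1<t<T+1$, let
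$$F_0(t)=-\frac1{K!}\int_{(t,T+1)}(x-t)^K\,\eta(dx).$$
Then $F_0\in C^{K-1}$ and, since $K$ is even, $F_0^{(K+1)}=\eta$ in the sense of distributions.

Let $\gamma$ be a linear combination of the functionals $f\mapsto f^{(i)}(j)$, with $0\le i<d$ and $0\le j\le T$. Suppose that $\gamma$ annihilates all polynomials of degree at most $K$. Applying $\gamma$ to $(x-t)_+^K$ in the variable $t$ gives a function of $x$ that belongs to $\mathcal S_+$ and vanishes outside $[0,T]$. This function lies in $\mathcal S$, so $\gamma(F_0)=0$.

By finite-dimensional duality, some polynomial of degree at most $K$ has the same values as $F_0$ under all these functionals. Subtracting it from $F_0$, we obtain a function $F$ with
$$F^{(K+1)}=\eta,\qquad F^{(i)}(j)=0\quad(0\le i<d,\ 0\le j\le T).$$

*Step 3: intervals on which $F$ vanishes.* Call $[j-1,j]$, for $1\le j\le T$, *flat* if $F$ vanishes identically on it. Suppose that $\ell$ of these intervals are not flat, and that the flat ones form $c$ maximal runs.

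In the interior of a run we have $\nu=\bar\nu$. A run of length $k$ therefore has at least $km_d-1$ support points of $\nu$ in its interior. Together, the interiors of the runs contain at least
$$m_d(T-\ell)-c \tag{A.1}$$
support points. If $\ell=0$, we are done.

Otherwise, collapse each run to a point. This turns $F$ into a function $F_*\in C^{K-1}[0,\ell]$ that does not vanish identically between any two consecutive integers. At each integer $j$ it has a zero of multiplicity at least $k_j$, where $k_j=K$ at the $c$ collapsed runs and $k_j=d$ elsewhere. Hence
$$\sum_{j=0}^\ell k_j=d(\ell+1)+(d-2)c .$$

*Step 4: counting zeroes.* For $0\le i\le K-1$ we construct a set $Z_i$ of zeroes of $F_*^{(i)}$ with the following properties:

- $Z_i$ contains all integers $j$ with $k_j>i$;
- $F_*^{(i)}$ does not vanish identically between consecutive points of $Z_i$;
- $|Z_i|=\sum_j\min(k_j,i+1)-i$.

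The last expression is at least two, because $\ell\ge1$ and $k_j\ge d$. Start with $Z_0=\{0,\dots,\ell\}$. Between consecutive points $u<v$ of $Z_i$, choose a point $\xi$ where $F_*^{(i)}$ has a non-zero extremum. Then $F_*^{(i+1)}$ vanishes at $\xi$, but not identically on $[u,\xi]$ or on $[\xi,v]$. Let $Z_{i+1}$ consist of these points $\xi$ and the integers with $k_j>i+1$. It has all three properties.

Consequently, $H=F_*^{(K-1)}$ has zeroes $z_1<\dots<z_M$, with $M=\sum_jk_j-K+1$, and does not vanish identically between any two of them.

*Step 5: from zeroes to nodes.* Consider the support points of $\nu$ in $(0,T)$ that are not interior to a run, and call their images under the collapse *marked*. On $(0,\ell)$, the distributional derivative $H''$ is the image of $\eta$. Now $\eta$ vanishes in the interiors of the runs, and equals $-\bar\nu\le0$ off the support of $\nu$. So $H$ is concave on every open subinterval without marked points.

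A concave function with three zeroes vanishes between them. Hence each of the disjoint intervals $(z_1,z_3),(z_3,z_5),\dots$ contains a marked point. The number of marked points is thus at least
$$\Big\lfloor\frac{M-1}2\Big\rfloor\ge\frac d2\,\ell+\frac{d-2}2\,c-\frac{d-1}2\ge m_d\,\ell+c-\frac{d-1}2,$$
where we used that $d/2\ge m_d$ and $(d-2)/2\ge1$ for $d\ge4$. Adding the points counted in (A.1), we find at least $m_dT-(d-1)/2$ support points in $(0,T)$. ∎

## References

Bartoň, M. and Calo, V. M. (2017). Gauss–Galerkin quadrature rules for quadratic and cubic spline spaces and their application to isogeometric analysis. *Computer-Aided Design* 82, 57–67.

Bennedsen, M., Lunde, A. and Pakkanen, M. S. (2017). Hybrid scheme for Brownian semistationary processes. *Finance and Stochastics* 21, 931–965.

Brockwell, P. J., Ferrazzano, V. and Klüppelberg, C. (2012). High-frequency sampling of a continuous-time ARMA process. *Journal of Time Series Analysis* 33, 152–160.

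Brockwell, P. J., Ferrazzano, V. and Klüppelberg, C. (2013). High-frequency sampling and kernel estimation for continuous-time moving average processes. *Journal of Time Series Analysis* 34, 385–404.

Brockwell, P. J. and Lindner, A. (2009). Existence and uniqueness of stationary Lévy-driven CARMA processes. *Stochastic Processes and their Applications* 119, 2660–2681.

Calabrò, F., Sangalli, G. and Tani, M. (2017). Fast formation of isogeometric Galerkin matrices by weighted quadrature. *Computer Methods in Applied Mechanics and Engineering* 316, 606–622.

Chandler, G. A. and Sloan, I. H. (1990). Spline qualocation methods for boundary integral equations. *Numerische Mathematik* 58, 537–567.

Erdélyi, A., Magnus, W., Oberhettinger, F. and Tricomi, F. G. (1953). *Higher Transcendental Functions*, Vol. I. McGraw-Hill, New York.

Ferrazzano, V. and Fuchs, F. (2013). Noise recovery for Lévy-driven CARMA processes and high-frequency behaviour of approximating Riemann sums. *Electronic Journal of Statistics* 7, 533–561. arXiv:1210.1389.

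Hughes, T. J. R., Reali, A. and Sangalli, G. (2010). Efficient quadrature for NURBS-based isogeometric analysis. *Computer Methods in Applied Mechanics and Engineering* 199, 301–313.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, New York.

Micchelli, C. A. and Pinkus, A. (1977). Moment theory for weak Chebyshev systems with applications to monosplines, quadrature formulae and best one-sided $L^1$-approximation by spline functions with fixed knots. *SIAM Journal on Mathematical Analysis* 8, 206–230.

Schoenberg, I. J. (1973). *Cardinal Spline Interpolation*. SIAM, Philadelphia.

Sloan, I. H. and Wendland, W. L. (1998). Qualocation methods for elliptic boundary integral equations. *Numerische Mathematik* 79, 451–483.
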